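# The Price of Irreversible Pruning: Sharp Budgets for Single-Solution Tree Search under Bounded Evaluator Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM-guided search discards candidates on the evidence of noisy, biased scores. For one frontier with value gap $\Delta$ and bias at most $L$, the PAC-CF analysis certifies elimination when $\Delta>4L$ and rules it out when $\Delta\le 2L$. We determine the cost of the whole search, including the leading constant. Our setting is a complete tree of depth $D\to\infty$ with one solution, fixed known parameters, $\sigma^2$-sub-Gaussian noise, and at most $W$ live nodes. For binary trees, procedures that use only sibling score gaps, $\Delta>2L$ and $W=o(\ln D)$, the minimax success probability of irreversible pruning jumps from $0$ to $1$ at the budget

$$\frac{4\sigma^2D\ln D}{4(\Delta-2L)^2+(W-1)(\Delta-4L)_+^2}.$$

If live nodes may serve as checkpoints for regenerating pruned children, and $\Delta>4L$, the threshold falls to $\sigma^2D\ln^{(W)}\!D/(\Delta-2L)^2$, provided the $W$-fold logarithm $\ln^{(W)}\!D$ diverges. For $2L<\Delta\le4L$, even unlimited backtracking gives gap-based search no leading-order advantage over keeping one node. Thus $4L$ is a real boundary for gap-based search. We also find the thresholds for raw scores, where this boundary disappears.

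## 1 Introduction

Agents built on language models often solve a task by growing a tree of partial trajectories. An evaluator scores the children of a node, and a pruning rule decides which of them stay available. If the only useful child is discarded, all later work is wasted.

Qian et al. (2026) study this decision in PAC-CF, which removes a candidate when its score trails the frontier leader by more than a calibrated margin. Their elimination theory concerns one frontier. Its upper bound depends on $\Delta-4L$, its lower bound depends on $\Delta-2L$, and the range between them is left unresolved. Applying their certificate at all $D$ levels, with a union bound, calls for about $32\sigma^2\ln D/(\Delta-4L)^2$ scoring rounds per level.

A single-frontier lower bound cannot tell us how much of this cost is necessary. A search can postpone a deletion, advance along its preferred branch, and use deeper scores to check its earlier choice. It can also retain an ancestor and regenerate what it pruned.

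We determine the value of both options for trees with one solution and known parameters. The contributions are:

- **Irreversible pruning:** We find the sharp budget for $W=o(\ln D)$ live nodes. For gap-based search, the evidence at a frontier is governed by $\Delta-2L$, and the evidence from its descendants by $\Delta-4L$.
- **Checkpoints:** When dead frontiers can be recognized, each additional checkpoint applies one more logarithm to the cost per level. A linear budget then requires $\log^*D-O(1)$ checkpoints, against $\Omega(\ln D)$ live nodes under irreversible pruning. Both amounts suffice.
- **The $4L$ boundary:** For $2L<\Delta\le4L$, gap-based search needs $(1-o(1))\sigma^2D\ln D/(\Delta-2L)^2$ requests whatever its memory. With raw scores and enough live nodes, $O(D)$ requests suffice.

## 2 Related Work

**Search with noisy advice.** Feige et al. (1994) search a comparison tree in time linear in its depth by a random walk that backtracks. Dereniowski et al. (2021) obtain optimal leading terms for noisy search in graphs. Boczkowski et al. (2016) treat advice whose errors are permanent. These models do not limit the set of nodes from which the search can resume.

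For language models, Azarmehr et al. (2026) show that two stored states suffice for optimal rewinding when values are exact. Their algorithm for independent noise loses a logarithmic factor, and they prove an exponential lower bound for adversarial errors. In our tree model, we identify when a logarithmic loss is necessary and how it falls with each retained node.

**Limited memory and sequential evidence.** Nested blocks that are checked and repeated on failure go back to Schulman (1992). Haeupler and Resch (2018) use $O(\log D)$ stored meeting points to correct adversarial errors in interactive protocols. Iterated-logarithm schedules also appear in streaming best-arm identification, where constant memory turns out to suffice (Assadi and Wang, 2020).

Our algorithms adapt the walk of Feige et al. and Schulman's nested checks. They use least favorable distributions as in Huber (1965), and repeat inconclusive tests as in Yamamoto and Itoh (1979). The case $W=1$ is essentially classical sequential testing. Flipping a lightly sampled coordinate is a standard lower-bound device (Feige et al., 1994; Kaufmann et al., 2016). To our knowledge, the matching bounds in $W$ and the transition at $4L$ are new. The main step is to bound how many flips a single run can have mishandled.

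## 3 Preliminaries

**Tasks and scores.** The search tree is complete and $b$-ary, with $b\ge2$ and depth $D$. Exactly one leaf is a solution. The nodes $\theta_0,\dots,\theta_D$ on the path to it are *valid* and have value $\mu=\Delta>0$. All other nodes are *dead* and have value $0$. Write $|v|$ for the depth of $v$ and $va$ for its $a$-th child. The *branch depth* $h(v)$ is the depth of the deepest valid ancestor of $v$, counting $v$ itself.

A *round* at an internal node $v$ produces one score for each child.

**Assumption 1 (Bounded evaluator bias).** A round produces $Y_a=\mu(va)+\beta_a+\xi_a$ for $a=1,\dots,b$. The biases may depend on the history and satisfy $|\beta_a|\le L$. For all $u\in\mathbb R^b$,
$$\mathbb E\big[e^{\langle u,\xi\rangle}\mid\text{past}\big]\le e^{\sigma^2\|u\|^2/2}.$$

The assumption of Qian et al., applied to $b$ successive evaluations, implies this one.

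The procedure observes $X=\Pi Y/\sigma$. Under the **raw interface**, $\Pi$ is the identity. Under the **gap interface**, $\Pi$ subtracts the mean of the coordinates, so the procedure sees exactly the differences between sibling scores. The PAC-CF filter uses only these differences.

**Live nodes and pruning.** A procedure keeps at most $W$ *live* nodes, initially just the root. Each *request* is one of two operations:

- a round at any internal node that is or has been live;
- an expansion of a live internal node, which generates its children.

After each request, the procedure chooses its new live set from the old live nodes and any children just generated. We consider two models.

- In the **irreversible model**, an expanded node must leave the live set. A pruned subtree is therefore lost.
- In the **checkpoint model**, an expanded node may remain live and be expanded again. The root may also be expanded at any time.

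Procedures may randomize, compute without limit, and remember every observation. They know $b,\Delta,L,\sigma,D$ and $W$. A run *succeeds* if the solution becomes live within $B$ requests. A free verifier for live leaves would not help, since all its answers before success are negative.

**Sharp thresholds.** Let $\mathrm{Succ}(B)$ be the supremum over procedures of the worst-case success probability, taken over solutions and evaluators satisfying Assumption 1. Throughout, $b,\Delta,L$ and $\sigma>0$ are fixed, $D\to\infty$, and $W$ may depend on $D$. We call $B^*$ a *sharp threshold* if, for every $\varepsilon\in(0,1)$,
$$\mathrm{Succ}((1-\varepsilon)B^*)\to0\qquad\text{and}\qquad\mathrm{Succ}((1+\varepsilon)B^*)\to1 .$$

If $\Delta\le2L$, every score can have the same Gaussian law with mean $\Delta/2$, as in Qian et al. Then $\mathrm{Succ}(B)\le B/b^{D-1}$, because each request generates at most $b$ leaves. **From now on we assume $\Delta>2L$.**

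**Running example.** Take $b=2$ and $L=\sigma=1$. If $\Delta=4$, a valid frontier can have mean scores $(3,1)$ and a dead frontier $(1,-1)$. Both have gap $2$. The gap points toward the solution at valid nodes, but gives no warning after a wrong turn. If $\Delta=6$, the mean gap is at least $4$ at valid frontiers and at most $2$ at dead ones, so wrong turns can be detected.

## 4 Methodology

### 4.1 Two kinds of evidence at a frontier

Define
$$\kappa=\frac{(\Delta-2L)^2}{\sigma^2},\qquad
\nu=\begin{cases}\dfrac{b-1}{2b}\cdot\dfrac{(\Delta-4L)_+^2}{\sigma^2}&\text{for the gap interface},\\[2mm] \kappa/2&\text{for the raw interface}.\end{cases}$$
The constant $\kappa$ measures the evidence that one round gives about *which* child is valid. The constant $\nu\le\kappa$ measures the evidence about whether *any* child is valid.

**Lemma 1 (Frontier probe).** Fix $\gamma\in(0,1/2)$. There are a constant $c_0>0$ and a test $\mathrm{Probe}(v,n)$ that uses $n$ rounds at an internal node $v$ and returns a child or $\bot$. With $\delta_n=2be^{-c_0n}$, the following hold conditionally on the past.

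1. If $v$ is valid, the test returns a dead child with probability at most $be^{-(1-\gamma)\kappa n}$. It returns the valid child with probability at least $1-\delta_n$.
2. If $v$ is dead, the test returns a child with probability at most $be^{-(1-\gamma)\nu n}$. If $\nu>0$, this is at most $\delta_n$.

*Proof: Appendix A.*

By convention, probing a leaf returns $\bot$ at no cost.

### 4.2 Irreversible pruning

**Theorem 1 (Irreversible threshold).** In the irreversible model, under either interface, put
$$w=\Big\lfloor\frac{W-1}{b-1}\Big\rfloor,\qquad B_{\rm irr}=\frac{D\ln D}{\kappa+w\nu}.$$
Fix $\varepsilon\in(0,1)$.

1. If $W=D^{o(1)}$, then $\mathrm{Succ}((1-\varepsilon)B_{\rm irr})\to0$.
2. There is $c>0$ such that $\mathrm{Succ}((1+\varepsilon)B_{\rm irr})\to1$ whenever $W\le c\ln D$.

In particular, $B_{\rm irr}$ is a sharp threshold when $W=o(\ln D)$.

*Proof: Appendices B.2 and C.1.*

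A typical deletion needs about $\ln D$ units of evidence. A round supplies $\kappa$ units to the decision at its own frontier, and $\nu$ units to each of at most $w$ postponed decisions. Algorithm 1 attains this rate. Its parameters $n$ and $k\le w$ are set in Appendix C.1.

> **Algorithm 1: Delayed pruning**
>
> Keep an anchor $u$ and a pointer $v$, both initially the root. Repeat the following *step*.
>
> 1. Run $\mathrm{Probe}(v,n)$.
> 2. If it returns $\bot$, move $v$ to its parent, unless $v=u$.
> 3. If it returns a child $va$, make the following move. Expand $v$ if it is unexpanded. If $|va|-|u|=k+1$, advance $u$ one level toward $va$. Keep all live or newly generated nodes in the subtree of $u$, and prune the rest. Set $v\leftarrow va$.
> 4. If that move would leave more than $W$ live nodes, perform a *recovery* instead. Probe every live node with error at most $D^{-2}$. Keep only the first one whose answer is not $\bot$, and make it both anchor and pointer. Halt if there is none.

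### 4.3 Pruning with checkpoints

Let $\ln^{(W)}$ denote the $W$-fold logarithm. Let $\log^*D$ be the least $k$ with $\ln^{(k)}D\le1$.

**Theorem 2 (Checkpoint threshold).** In the checkpoint model, suppose that $\nu>0$ and $\ln^{(W)}D\to\infty$. Then
$$B_{\rm cp}=\frac{D\ln^{(W)}D}{\kappa}$$
is a sharp threshold.

*Proof: Appendices B.3 and C.2.*

To see why logarithms iterate, consider a mistake made $k$ levels ago. It has escaped detection with probability roughly exponentially small in $k$. The next checkpoint behind it can therefore be at most about exponentially far away, or the expected cost of recovery is too large. With $W$ checkpoints, a tower of $W$ exponentials must reach $D$.

**Corollary 1 (Live nodes needed for a linear budget).** Suppose that $\nu>0$. A constant $C$ with $\mathrm{Succ}(CD)\to1$ exists

- in the irreversible model if and only if $W=\Omega(\ln D)$;
- in the checkpoint model if and only if $W\ge\log^*D-O(1)$.

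*Proof: Appendix C.3.*

### 4.4 The $4L$ boundary

**Theorem 3 (No gain from backtracking).** Under the gap interface with $2L<\Delta\le4L$, the budget $D\ln D/\kappa$ is a sharp threshold in both models, for every $1\le W\le\infty$.

*Proof: Appendix B.4.*

## 5 Consequences for PAC-CF

**Summary of regimes.** Table 1 collects the thresholds.

*Table 1. Sharp thresholds. In the last two rows, the irreversible column assumes $W=o(\ln D)$ and the checkpoint column assumes $\ln^{(W)}D\to\infty$.*

| Interface and gap | Irreversible | Checkpoints |
|---|---|---|
| Gap, $2L<\Delta\le4L$ | $D\ln D/\kappa$ | $D\ln D/\kappa$ |
| Gap, $\Delta>4L$ | $D\ln D/(\kappa+w\nu)$ | $D\ln^{(W)}\!D/\kappa$ |
| Raw, $\Delta>2L$ | $D\ln D/(\kappa+w\kappa/2)$ | $D\ln^{(W)}\!D/\kappa$ |

With known parameters, $\Delta>2L$ is enough to delete reliably at a valid frontier. The condition $\Delta>4L$ governs something else: whether later score gaps can reveal an earlier mistake.

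**Calibration does not evade the lower bounds.** They hold on average over an explicit task distribution with fixed biases and Gaussian noise. Independent calibration tasks from that distribution are just additional internal randomness. The bounds therefore apply to PAC-CF with any margin, any number of repetitions, and any controller that fits the stated model and live-node limit. The gap rows apply if the controller also uses only sibling gaps. The raw row applies otherwise.

**Limitations and Scope.** The results are asymptotic in depth and make no prediction for shallow benchmarks. The upper bounds use a unique solution, two known value levels, and known $L$ and $\sigma$. The lower bounds extend to any larger class containing these instances. The limit $W$ counts nodes from which search can resume, and does not restrict other memory.

## 6 Conclusion

For single-solution trees with known parameters, delaying irreversible deletions divides the $D\ln D$ cost by a factor at most linear in $W$, over the range of Theorem 1. Checkpoints replace the logarithm by its $W$-fold iterate. Both gains require recognizing dead frontiers, which sibling gaps permit exactly when $\Delta>4L$.

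## Appendix A. Proof of Lemma 1

Put $g=\Delta-2L$, let $e_a$ be the standard basis vectors, and define the convex sets
$$M_a=\sigma^{-1}\Pi\big(\Delta e_a+[-L,L]^b\big)\quad(1\le a\le b),\qquad M_0=\sigma^{-1}\Pi[-L,L]^b .$$

For distinct $a,a'\ge1$, the unit vector $(e_a-e_{a'})/\sqrt2$ separates $M_a$ from $M_{a'}$ by $\sqrt2g/\sigma=\sqrt{2\kappa}$.

If $\nu>0$, a unit vector also separates $M_a$ from $M_0$ by $\sqrt{2\nu}$. For the raw interface, take $e_a$. For the gap interface, normalize $\Pi e_a$, whose squared length is $(b-1)/b$, and use
$$\langle\Pi e_a,y\rangle=\frac1b\sum_{a'\ne a}(y_a-y_{a'}).$$
Each difference is at least $g$ on $\Delta e_a+[-L,L]^b$ and at most $2L$ on $[-L,L]^b$.

Let $\eta=(\gamma/2)\sqrt{2\nu}$ if $\nu>0$, and $\eta=(\gamma/2)\sqrt{2\kappa}$ otherwise. The probe averages its $n$ observations. It returns child $a$ if the average is within distance $\eta$ of $M_a$, and $\bot$ if there is no such $a\ge1$. At most one $a$ qualifies.

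By convexity, the average equals $m+\zeta$, where $m$ lies in the set describing the true frontier and $\zeta$ is the average of the vectors $\Pi\xi/\sigma$. For each fixed unit vector $u$ and $t\ge0$, Assumption 1 gives $\Pr(\langle u,\zeta\rangle\ge t)\le e^{-nt^2/2}$. Applying this to the coordinates gives
$$\Pr(\|\zeta\|>\eta)\le2be^{-n\eta^2/(2b)}.$$

Returning a child whose set is separated from the true set by $s\in\{\sqrt{2\kappa},\sqrt{2\nu}\}$, with $s>0$, requires noise at least $s-\eta\ge(1-\gamma/2)s$ in the separating direction. This has probability at most $e^{-(1-\gamma)ns^2/2}$. A union bound over children completes the proof, with $c_0=\eta^2/(2b)$. Part 2 is trivial when $\nu=0$. ∎

## Appendix B. Lower Bounds

### B.1 The hard distribution and a counting lemma

Give every internal node $v$ an independent uniform favorite child index $f(v)$. The solution path follows favorites from the root. Noise is independent $N(0,\sigma^2)$. The mean score vector at $v$ is

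- $L\mathbf 1+ge_{f(v)}$ if $v$ is valid;
- $L\mathbf 1$ if $v$ is dead, for the raw interface;
- $-L\mathbf 1+\min\{g,2L\}e_{f(v)}$ if $v$ is dead, for the gap interface.

These instances satisfy Assumption 1. Fix a procedure and an integer budget $B$. Its *transcript* consists of its random seed and its first $B$ requests and answers. The run is not told of success. "Time $t$" means just after request $t$ and the ensuing pruning. Let $T_d$ be the first time at which $\theta_d$ is live, with $T_d=\infty$ if this does not happen by time $B$.

For $0\le d<D$ and $1\le j<b$, the *flip* $f^{d,j}$ adds $j$ modulo $b$ to $f(\theta_d)$. It diverts the solution into the subtree of a sibling of $\theta_{d+1}$, which we call $S_{d,j}$. The flip preserves $\theta_0,\dots,\theta_d$, so $f\mapsto f^{d,j}$ is a bijection.

Under a flip, half the squared change in the mean of $X$ is $\kappa$ at $\theta_d$, at most $\nu$ at its proper descendants, and zero elsewhere. Accordingly, define
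$$I_d(t)=\kappa\cdot\#\{\text{rounds at }\theta_d\text{ by time }t\}+\nu\cdot\#\{\text{rounds at proper descendants of }\theta_d\text{ by time }t\}.$$

**Lemma 2 (Counting cheap flips).** Let $y>0$ and $\varepsilon\in(0,1)$. For each $(f,d,j)$, let $\tau_{f,d,j}\in\{0,\dots,B,\infty\}$ be a stopping time of the transcript. Call the triple *marked* if this time is finite. Suppose that:

(a) every marked triple has $I_d(\tau_{f,d,j})\le(1-\varepsilon/2)y$;

(b) for every $f'$ and every transcript, at most $N$ triples with $f^{d,j}=f'$ are marked.

Then, for a run on a uniformly random $f$,
$$\mathbb E\,\#\{(d,j):(f,d,j)\text{ is marked}\}\le Ne^{(1-\varepsilon/4)y}+bDe^{-\varepsilon^2y/64}.$$

*Proof.* Fix a triple with stopping time $\tau$, and let $A$ be the event that it is marked. Under $P_f$, the log-likelihood ratio of $f$ to $f^{d,j}$ at time $t$ is $J_t+G_t$. Here $J_t\le I_d(t)$ is the sum of half the squared mean changes, and $G_t$ is a martingale with conditionally Gaussian increments. For every $u$, the process $\exp(uG_t-u^2J_t)$ is a martingale of mean one.

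On $A$ we have $J_\tau\le y$. Optional stopping with $u=\varepsilon/8$ gives
$$P_f(A,\ G_\tau>\varepsilon y/4)\le e^{-u\varepsilon y/4+u^2y}=e^{-\varepsilon^2y/64}.$$
On the rest of $A$, the log-likelihood ratio is at most $(1-\varepsilon/4)y$. Hence
$$P_f(A)\le e^{(1-\varepsilon/4)y}P_{f^{d,j}}(A)+e^{-\varepsilon^2y/64}.$$
Sum over $(d,j)$ and average over $f$. Each flip is a bijection, so we may reindex by $f'=f^{d,j}$. By (b), the probabilities on the right then total at most $N$. ∎

We will repeatedly use $(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$.

### B.2 Theorem 1, lower bound: statement and proof

**Statement.** In the irreversible model, if $W=D^{o(1)}$ and $(\kappa+w\nu)B\le(1-\varepsilon)D\ln D$, the success probability on the hard distribution tends to zero.

*Proof.* Let $s_d$ be the time at which $\theta_d$ is expanded. Let $t_d$ be the first time $t\ge s_d$ at which some $S_{d,j}$ contains no live node. Mark $(f,d,j)$ at time $t_d\le B$ if, at that time,

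- $S_{d,j}$ contains no live node;
- some valid node is live;
- $I_d(t_d)\le(1-\varepsilon/2)\ln D$.

Condition (a) holds with $y=\ln D$.

*Condition (b).* Fix $f'$ and a transcript. Let $t^*$ be the first time at which no $f'$-valid node is live. Suppose that $(f,d,j)$ is marked and $f^{d,j}=f'$.

At time $t_d$, the nodes $\theta_0,\dots,\theta_d$ have been expanded and $S_{d,j}$ has no live node. Thus $t^*\le t_d$. The $f$-valid node that is live at time $t_d$ has branch depth $d$ under $f'$. It equals or descends from a node live at time $t^*$. That node is $f'$-dead, so it also has branch depth $d$ under $f'$.

There are at most $W$ live nodes at time $t^*$, and hence at most $W$ possible values of $d$. So (b) holds with $N=bW$.

*Success forces many marks.* Suppose that $T_D\le B$. A valid node is live at every time up to $T_D$. Call level $d$ *pending* at time $t$ if $s_d\le t<t_d$. A pending level has at least $b-1$ dead live nodes of branch depth $d$. Therefore at most $w$ levels are pending at any time $t\le T_D$. In particular, at least $D-w$ levels have $t_d\le T_D$.

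A round at request $t\le T_D$ contributes $\kappa$ to at most one of the quantities $I_d(t_d)$. It contributes $\nu$ only to levels pending at time $t-1$. Consequently,
$$\sum_{d:\,t_d\le T_D}I_d(t_d)\le(\kappa+w\nu)B\le(1-\varepsilon)D\ln D .$$
At most $(1-\varepsilon/2)D$ of these terms exceed $(1-\varepsilon/2)\ln D$. So there are at least $\varepsilon D/2-w$ marks.

Lemma 2 and Markov's inequality bound the success probability by
$$\frac{bWD^{1-\varepsilon/4}+bD^{1-\varepsilon^2/64}}{\varepsilon D/2-w}\to0.\qquad∎$$

### B.3 Theorem 2, lower bound: statement and proof

**Statement.** In the checkpoint model, if $\ell=\ln^{(W)}D\to\infty$ and $\kappa B\le(1-\varepsilon)D\ell$, the success probability on the hard distribution tends to zero.

*Proof.* Put $\ell_0=\ell$ and $\ell_{i+1}=e^{\ell_i}$, so that $\ell_W=D$. Since $\ell_i\ge2^i\ell$, for every fixed $a>0$ we have
$$\sum_{i\ge0}\ell_i^2e^{-a\ell_i}\to0. \tag{1}$$
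Define $k_0=1$ and $k_i=\lceil\ell_i^{1-\varepsilon/8}\rceil$ for $1\le i\le W$. For $0\le i<W$, define
$$m_i=(1-\varepsilon/2)\ell_i/\kappa,\qquad K_i=k_{i+1}-k_i .$$
For large $\ell$, every $i$ satisfies $K_i\ge\frac12e^{(1-\varepsilon/8)\ell_i}$.

At time $T_x$, call $x-h(v)$ the *lag* of a live node $v$. We apply Lemma 2 separately at each scale $i\in\{0,\dots,W-1\}$, with $y=\ell_i$. For $k_W\le x\le D$ and $d=x-k_i$, mark $(f,d,1)$ at time $T_x\le B$ if

- $T_x-T_d\le m_i$;
- no node live at time $T_x$ has lag in $[k_i,k_{i+1})$.

No round at or below $\theta_d$ occurs by time $T_d$. Thus a marked triple has $I_d(T_x)\le\kappa m_i$, which is condition (a).

*Condition (b).* Fix $f'$ and a transcript. Let $H_t$ be the largest depth of an $f'$-valid node live at time $t$, or $0$ if there is none. Let $T'_d$ be the time $T_d$ defined with respect to $f'$. Each request raises $H$ by at most one, so the sum of all its decreases is at most $B$.

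Suppose that $(f,d,1)$ is marked and $f^{d,1}=f'$. Then $T'_d=T_d$ and $H_{T_d}\ge d$. An $f'$-valid node either is one of $\theta_0,\dots,\theta_d$ or lies in $S_{d,1}$. In both cases its branch depth under $f$ is at most $d$.

If such a node is live at time $T_x$, its lag is at least $k_i$, and therefore at least $k_{i+1}$. It must then be some $\theta_r$ with $r\le d-K_i$. Since $d-K_i=x-k_{i+1}\ge0$, we get $H_{T_x}\le d-K_i$.

Thus $H$ falls by at least $K_i$ within the window $(T'_d,T'_d+m_i]$. The finite times $T'_d$ are distinct integers, so each request lies in at most $m_i$ such windows. Hence (b) holds with $N=m_iB/K_i$.

By Lemma 2 and (1), the expected number of marks over all scales is at most
$$D\sum_{i<W}\Big(2\kappa^{-2}\ell_i^2e^{-\varepsilon\ell_i/8}+be^{-\varepsilon^2\ell_i/64}\Big)=o(D). \tag{2}$$

*Success forces many marks.* If $T_D\le B$, then $\sum_{x=k_W}^D(T_x-T_{x-k_i})\le k_iB$. The number of $x$ with $T_x-T_{x-k_i}>m_i$ is therefore at most
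$$k_iB/m_i\le(1-\varepsilon/2)D\,k_i\ell/\ell_i .$$
For $i=0$ this is $(1-\varepsilon/2)D$. For $i\ge1$ it is at most $2D\ell_{i-1}e^{-\varepsilon\ell_{i-1}/8}$, and these terms sum to $o(D)$ by (1). Also $k_W=o(D)$. So, for large $D$, at least $\varepsilon D/4$ depths $x\ge k_W$ satisfy $T_x-T_{x-k_i}\le m_i$ at every scale.

Take such an $x$. At time $T_x$, the live node $\theta_x$ has lag zero. There are at most $W-1$ other live nodes, so their lags miss one of the $W$ disjoint intervals $[k_i,k_{i+1})$. This gives a mark at scale $i$, and different $x$ give different marks.

Success thus produces at least $\varepsilon D/4$ marks. By (2) and Markov's inequality, its probability tends to zero. ∎

### B.4 Proof of Theorem 3

Here $\nu=0$. The upper bound is Theorem 1(2) with one live node. For the lower bound it suffices to treat the checkpoint model with $W=\infty$.

Let $\kappa B\le(1-\varepsilon)D\ln D$. Mark $(f,d,1)$ at time $T_D\le B$ if
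$$d\le(1-\varepsilon/4)D\qquad\text{and}\qquad I_d(T_D)\le(1-\varepsilon/2)\ln D.$$
Condition (a) holds with $y=\ln D$.

For a marked triple, the procedure has expanded $\theta_d,\dots,\theta_{D-1}$. These are at least $\varepsilon D/4$ nodes, all with branch depth $d$ under $f'=f^{d,1}$. For fixed $f'$, different values of $d$ give disjoint sets of expanded nodes. So (b) holds with $N=4B/(\varepsilon D)=O(\ln D)$, and the expected number of marks is $o(D)$.

On success, $\sum_dI_d(T_D)\le\kappa B$ because $\nu=0$. At most $(1-\varepsilon/2)D$ levels violate the bound on $I_d$, so at least $\varepsilon D/4$ levels are marked. Markov's inequality finishes the proof. ∎

## Appendix C. Upper Bounds

### C.1 Theorem 1, upper bound: statement and proof

**Statement.** For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for $W\le c\ln D$, Algorithm 1 succeeds within $(1+\varepsilon)B_{\rm irr}$ requests with probability tending to one, uniformly over instances.

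*Proof.* If $\nu=0$, take $W=1$, which does not change $B_{\rm irr}$. Fix a small $\gamma>0$ and set
$$s=\lfloor\gamma w\rfloor,\qquad k=w-s,\qquad n=\Big\lceil\frac{(1+\gamma)\ln D}{(1-\gamma)^2(\kappa+w\nu)}\Big\rceil .$$
Run at most $N=\lceil(1+\gamma)D\rceil$ steps. We choose $c$ small after fixing $\gamma$. Since $\nu\le\kappa$ and $w+1\le W$,
$$n(w+1)\ge\frac{\ln D}{\kappa},\qquad n\ge\frac1{c\kappa},\qquad s+1\ge\frac{\gamma(w+1)}2 . \tag{3}$$

The algorithm maintains two invariants.

- The pointer is at most $k$ levels below the anchor, and all expanded nodes have depth less than $|u|+k$.
- If the anchor's subtree contains $E$ expanded nodes, there are $1+(b-1)E$ live nodes. If the anchor is valid, exactly one of them is valid.

A recovery therefore occurs exactly when a move would make $E>w$. This never happens when $w=0$, so recoveries are needed only when $\nu>0$. By Lemma 1, each costs $O(W\ln D)$ requests.

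Stop the analysis at success, when the anchor becomes dead, or when a recovery probe errs. The last event has probability at most $NWD^{-2}=o(1)$. Call a step *faulty* if the probe in line 1 does not return the valid child at a valid pointer, or does not return $\bot$ at a dead one. Each step is faulty with conditional probability at most $\delta_n$. When $\nu=0$ this holds because the pointer is the valid anchor.

*The anchor stays valid.* For the anchor to become dead, the pointer's distance $x=|v|-h(v)$ from the solution path must reach $k+1$. A given step starts an excursion from $x=0$ with probability at most $be^{-(1-\gamma)\kappa n}$. During an excursion, $x$ increases by one with probability at most $\rho=be^{-(1-\gamma)\nu n}$, and otherwise decreases.

If $\rho\le1/2$, then $(2\rho)^{-x}$ is a supermartingale during the excursion, because $\frac12+2\rho(1-\rho)\le1$. The excursion therefore goes from $1$ to $k+1$ with probability at most $(2\rho)^k$. This bound is trivial if $\rho>1/2$. Using $k\ge(1-\gamma)w$, the anchor becomes dead with probability at most
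$$N(2b)^{k+1}e^{-(1-\gamma)n(\kappa+k\nu)}\le N(2b)^WD^{-1-\gamma}.$$
For small $c$, this tends to zero.

*Recoveries are rare.* Let $\Phi=2h(v)-|v|$. A step that is neither faulty nor a recovery raises $\Phi$ by one. No step lowers it by more than one. In particular, a recovery does not lower it, since the valid live node has depth at least $h(v)$.

Divide the run into *epochs* separated by recoveries, and put $m=3w+1$. Consider a step, and suppose its move is carried out without the check in line 4. Let the *window* be the last $m$ steps of the epoch, including this one, or the whole epoch so far if it is shorter. We claim that $E\le w$ if the window contains at most $s$ faults.

First, every expanded node in the new anchor's subtree was expanded within the window. This is clear if the window is the whole epoch, which starts at an unexpanded node. Otherwise, let $u_0$ be the anchor at the start of the window. At that time $\Phi\ge|u_0|-k$. At the end of the window,
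$$|u|\ge|v|-k\ge\Phi-k\ge|u_0|-2k+m-2s\ge|u_0|+k .$$
Nodes expanded before the window have depth less than $|u_0|+k$, so they lie outside the new anchor's subtree.

Second, that subtree contains at most $k$ expanded valid nodes. A dead node is expanded only at a faulty step. Hence $E\le k+s=w$, proving the claim.

A recovery thus requires $s+1$ faults among the last $m$ steps. By (3), the expected number of recoveries is at most
$$N2^m\delta_n^{s+1}\le N(16b)^WD^{-c_0\gamma/(2\kappa)} .$$
For small $c$ this is $O(D^{1-c_1})$ with $c_1>0$. With probability tending to one, both the number of recoveries and their total cost are $o(D)$.

*Progress and cost.* The probability of at least $\gamma D/4$ faults is at most $2^N\delta_n^{\gamma D/4}$. This tends to zero for small $c$, by the second inequality in (3). Outside the exceptional events, $N$ steps without success would give $\Phi\ge N-\gamma D\ge D$. But $\Phi\ge D$ means that the pointer is the solution. So the run succeeds.

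It uses at most $N(n+1)+o(D)$ requests. Since $B_{\rm irr}/D\ge1/(c\kappa)$, this is at most $(1+\varepsilon)B_{\rm irr}$ for large $D$, once $\gamma$ and then $c$ are small enough. ∎

### C.2 Theorem 2, upper bound: statement and proof

**Statement.** Suppose that $\nu>0$, and fix $\gamma\in(0,1/64]$. There are constants $\ell_*$ and $C$ such that, whenever $\ell=\ln^{(W)}D\ge\ell_*$, some checkpoint procedure fails with probability at most $\gamma2^{-W}$ and uses at most
$$D\Big(\frac{e^{2\gamma}(1+\gamma)^2}{1-\gamma}\cdot\frac{\ell}{\kappa}+C\Big)$$
requests. Since $\gamma$ is arbitrary, this gives the upper bound in Theorem 2.

*Proof.* Define $\ell_j$ as in Appendix B.3. For this proof, put
$$k_j=\lceil2^j\ell_j\rceil\quad(1\le j<W),\qquad k_W=D,\qquad \gamma_j=\gamma2^{-j},\qquad r_j=\lceil k_{j+1}/k_j\rceil .$$
For large $\ell_*$, the inequality $\ell_j\ge2^j\ell$ gives $\ell_j\le k_j\le\ell_j^2$. It follows, for $1\le j<W$, that
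$$\frac{k_{j+1}}{k_j}\ge\frac{e^{\ell_j}}{\ell_j^2}\ge\gamma_j^{-4},\qquad r_j\le e^{2\ell_j}. \tag{4}$$

We construct routines $\mathrm{Go}_j$ for $j=1,\dots,W$. The routine $\mathrm{Go}_j$ uses at most $j$ live nodes and at most a deterministic number $B_j$ of requests. Started from a valid node, it *works* if it finds the solution or returns a valid node at least $k_j$ levels deeper. We show by induction that it fails with conditional probability at most $\gamma_j/4$.

*Base case.* Let $n=\lceil(1+\gamma)\ell/((1-\gamma)\kappa)\rceil$. The routine $\mathrm{Go}_1$ probes its current node with $n$ rounds. On $\bot$ it tries again. Otherwise it expands the node and moves to the returned child. It returns after $k_1$ moves, and aborts if $\lfloor(1+\gamma)k_1\rfloor$ probes do not suffice. Thus we may take
$$B_1=(1+\gamma)k_1(n+1).$$

Since $k_1\le3e^\ell$, a wrong move has probability at most $2k_1be^{-(1-\gamma)\kappa n}\le6be^{-\gamma\ell}$. Aborting without a wrong move requires more than $\gamma k_1$ answers $\bot$ at valid nodes. By Markov's inequality, this has probability at most $2\delta_n/\gamma$. For large $\ell_*$, the two bounds sum to at most $\gamma_1/4$.

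*Inductive step.* The routine $\mathrm{Go}_{j+1}$ holds one checkpoint, initially its starting node. An *attempt* runs $\mathrm{Go}_j$ from the checkpoint and probes the returned node, if there is one, with error at most $e^{-3\ell_j}$. By Lemma 1, this probe needs at most $C'\ell_j$ rounds, with $C'$ independent of $j$. If its answer is not $\bot$, the returned node becomes the checkpoint. Otherwise the attempt is discarded.

The routine returns after $r_j$ accepted attempts. It aborts if $\lfloor(1+\gamma_j)r_j\rfloor$ attempts do not suffice. It uses at most $j+1$ live nodes.

By (4), one of these checking probes errs with probability at most
$$2r_je^{-3\ell_j}\le2e^{-\ell_j}\le\gamma_j/16.$$
Until one errs, the checkpoint is valid and each attempt fails with conditional probability at most $\gamma_j/4$. Aborting then requires more than $\gamma_jr_j$ failures in at most $2r_j$ attempts. By stochastic domination, Hoeffding's inequality and (4), this has probability at most
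$$e^{-\gamma_j^2r_j/4}\le\frac4{\gamma_j^2r_j}\le4\gamma_j^2\le\gamma_j/16 .$$
The total failure probability is at most $\gamma_j/8=\gamma_{j+1}/4$, completing the induction.

*Cost.* Take $B_{j+1}=(1+\gamma_j)r_j(B_j+C'\ell_j)$. By (4), $r_j\le(1+\gamma_j)k_{j+1}/k_j$. Therefore
$$\frac{B_{j+1}}{k_{j+1}}\le(1+\gamma_j)^2\Big(\frac{B_j}{k_j}+C'2^{-j}\Big).$$
Iterating gives $B_W/D\le e^{2\gamma}\big((1+\gamma)(n+1)+C'\big)$. Running $\mathrm{Go}_W$ from the root proves the statement. ∎

### C.3 Proof of Corollary 1

Consider the irreversible model. If $W=\Omega(\ln D)$, apply Theorem 1(2) with $\lfloor c'\ln D\rfloor\le W$ live nodes for a small constant $c'>0$. The resulting budget is $O(D)$. Otherwise $W=o(\ln D)$ along a subsequence. There $B_{\rm irr}/D\to\infty$, and Theorem 1(1) excludes every linear budget.

Consider the checkpoint model. If $W\ge\log^*D-O(1)$, use $W'=\log^*D-C_1\le W$ live nodes for a large integer constant $C_1$. Then $\ln^{(W')}D$ is bounded and at least $\ell_*$. Appendix C.2 gives budget $O(D)$ and failure probability at most $\gamma2^{-W'}\to0$. Otherwise $\log^*D-W\to\infty$ along a subsequence. There $\ln^{(W)}D\to\infty$, and Theorem 2 excludes every linear budget. ∎
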